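# Which Sliced Wasserstein Kernels Are Positive Definite?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced Wasserstein kernels are a standard way of using optimal transport in learning problems. Kolouri, Zou and Rohde proved that the Gaussian of the quadratic sliced distance is positive definite. We determine all continuous radial positive definite kernels for every transport exponent $p\in[1,\infty]$, every averaging exponent $q\in[1,\infty]$, and every distribution of slices of arbitrary dimensions. A nonconstant kernel exists exactly when almost every slice is a line and $q\le p\le2$, where $q$ is ignored if there is only one slice. In that case we describe all such kernels. In every other case there is none, even on point clouds of one fixed size in an arbitrarily small ball.

## 1. Introduction

Histograms, images and sets of features are often modelled as probability distributions and compared by optimal transport. The Sliced Wasserstein distance [18] makes this comparison cheap by averaging transport costs between one-dimensional projections. It has many variants. One may use the cost $W_p$ on each slice and an $L^q$ average over slices [10], take the largest slice [7], or project onto subspaces of higher dimension [16]. To use any of these distances in a kernel method, one needs a positive definite function of it.

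Kolouri et al. [12] showed that $\exp(-\gamma SW_2^2)$ is positive definite on positive densities. Carrière et al. [6] treated $\exp(-\gamma SW_1)$ for persistence diagrams. Meunier et al. [14] removed the density assumption for $p=q=1$ and $p=q=2$, and proved universality on compact domains. On the line, Bachoc et al. [2] studied the powers of $W_2$.

The negative results we know of concern other distances. The distance $W_2$ is not Hilbertian in dimension two or more [17, §8.3]. For $p>1$, $W_p$ on $\mathbb R^3$ has no coarse embedding into Hilbert space [1]. A quadratic sliced distance for persistence diagrams is not conditionally negative definite [20]. The flatness criterion of Feragen et al. [9] requires a geodesic space, and sliced spaces are generally not geodesic [10].

Here we replace the sufficient conditions of [12, 14] by a classification. Call the parameters *admissible* if almost all slices are lines and $q\le p\le2$.

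- For admissible parameters, Theorem 3 lists every continuous positive definite profile. With uniformly distributed lines, these are exactly the mixtures of $e^{-\gamma t^q}$.
- For all other parameters, Theorem 4 shows that only constant kernels remain, even locally and for a fixed number of atoms. In dimension $d\ge2$ this covers $SW_p$ for $p>2$, all max-sliced distances, the quadratic mean of sliced $W_1$ distances, slicing by planes, and $((1-\varepsilon)SW_2^2+\varepsilon W_2^2)^{1/2}$ for every $\varepsilon\in(0,1)$.

The models for these statements come from normed spaces: the theorems of Schoenberg [19] and Bretagnolle, Dacunha-Castelle and Krivine [5] for Hilbert and $L^p$ spaces, and Koldobsky's logarithmic obstruction [11]. The work here lies in realizing suitable configurations by probability measures, for an arbitrary law of slices, and in making the obstruction local.

**Paper organization.** Section 2 fixes notation and states the classical results that we use. Section 3 proves the classification. Section 4 treats Gram matrices of a given size and non-radial feature maps. Section 5 discusses what remains open.

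## 2. Background

### 2.1 The $L^p$-Wasserstein distance

Let $\mathcal P_p$ be the set of probability measures on $\mathbb R^d$ with finite $p$-th moment, or with bounded support if $p=\infty$.

**Definition 1.** For $\mu,\nu\in\mathcal P_p$, let $W_p(\mu,\nu)$ be the infimum of $\|x-y\|_{L^p(\pi)}$ over all couplings $\pi$ of $\mu$ and $\nu$.

A *cloud* is a measure $\frac1n\sum_{i=1}^n\delta_{x_i}$, with repetitions allowed. We write $\mathcal C_n$ for the clouds of $n$ points, $\mathcal C_n(\Omega)$ for those supported in $\Omega$, and $\mathcal C=\bigcup_n\mathcal C_n$. We use the following standard facts (see [17]).

- On a line, $W_p$ is the $L^p(0,1)$ distance between quantile functions.
- Between two clouds in $\mathcal C_n$, some optimal coupling is a permutation.
- The translate $\mu+y$ satisfies $W_p(\mu,\mu+y)=|y|$.
- For $p<\infty$, the distance from any $\mu\in\mathcal P_p$ to $\mathcal C_n$ tends to $0$ as $n\to\infty$.

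### 2.2 The Sliced Wasserstein distances

Let $\mathcal G$ be the compact space of nonzero linear subspaces $E\subseteq\mathbb R^d$, each identified with its orthogonal projection $P_E$.

**Definition 2.** For a Borel probability measure $\sigma$ on $\mathcal G$ and $p,q\in[1,\infty]$, put
$$
w_E(\mu,\nu)=W_p\big((P_E)_\#\mu,(P_E)_\#\nu\big),\qquad D(\mu,\nu)=\|w_E(\mu,\nu)\|_{L^q(\sigma)}.
$$
If $\sigma$ is a point mass, then $D$ does not depend on $q$, and **we set $q=p$**. The triple $(\sigma,p,q)$ is *admissible* if $\sigma$ is concentrated on lines and $q\le p\le2$.

The function $E\mapsto w_E(\mu,\nu)$ is continuous. The function $D$ is a pseudometric with $D\le W_p$. It is unchanged by a common translation and scales linearly under a common dilation. Up to a constant factor, the distance of [12] is the case $p=q=2$ with $\sigma$ uniform on lines.

### 2.3 Radial kernels on metric spaces

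**Definition 3.** A symmetric function $k$ on $X\times X$ is *positive definite* (PD) if $\sum c_ic_jk(x_i,x_j)\ge0$ for all finite families $x_i\in X$, $c_i\in\mathbb R$. It is *conditionally negative definite* (CND) if this sum is at most $0$ whenever $\sum c_i=0$.

**Theorem 1** (Schoenberg; see [4, Ch. 3]). *For a symmetric function $g$ vanishing on the diagonal, the following are equivalent:*

1. *$g$ is CND;*
2. *$e^{-\gamma g}$ is PD for every $\gamma>0$;*
3. *$g(x,y)=\|\phi(x)-\phi(y)\|^2$ for some map $\phi$ into a Hilbert space.*

*In that case $g^\theta$ is CND for $0<\theta\le1$.*

**Theorem 2** ([4, Ch. 4, §4]). *Let $F:[0,\infty)^L\to\mathbb R$ be bounded and continuous, and suppose that $(s,t)\mapsto F(s+t)$ is PD. Then $F$ is the Laplace transform of a finite positive measure on $[0,\infty)^L$.*

A *radial kernel* is $f(D)$, where the *profile* $f:[0,\infty)\to\mathbb R$ is continuous. For $p<\infty$, such a kernel is PD on $\mathcal P_p$ if and only if it is PD on a $W_p$-dense subset. Our classification therefore applies unchanged to the positive densities in $\mathcal P_p$, the setting of [12].

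## 3. Radial Sliced Wasserstein Kernels

We first realize some auxiliary metrics by clouds. We then treat the admissible and non-admissible cases in turn.

### 3.1 Metrics realized by clouds

**Definition 4.** A pseudometric space $(X,\rho)$ is *attainable* if, for every finite $Y\subseteq X$, every $\varepsilon>0$ and all sufficiently large $n$, there are $\mu_x\in\mathcal C_n$ with $|D(\mu_x,\mu_y)-\rho(x,y)|<\varepsilon$ for $x,y\in Y$.

Positive multiples and pointwise limits of attainable pseudometrics are attainable. For $p<\infty$, so is $(\mathcal P_p,D)$. If $f(D)$ is PD on $\mathcal C$, then $f(\rho)$ is PD for every attainable $\rho$.

By Fubini's theorem there is $v\in\mathbb R^d$ with $P_Ev\ne0$ for $\sigma$-almost every $E$. Normalize it so that $|P_Ev|$ has norm one in $L^q(\sigma)$. Then
$$
D(\mu+sv,\mu+s'v)=|s-s'|.\tag{1}
$$

We will twice use a *separation principle* for $p<\infty$. Suppose that two clouds each consist of $m$ blocks of $n$ atoms. Suppose also that the union of each pair of corresponding blocks has diameter at most $T$, and that these unions are more than $T$ apart. Then $W_p^p$ between the clouds is the average of $W_p^p$ between corresponding blocks. Indeed, under any permutation, each block has equally many sources and targets matched outside it. Rematching these within their blocks replaces costs above $T^p$ by costs at most $T^p$.

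**Lemma 1.** *The space $\ell_p^m$ is attainable for every $m$. If $p<\infty$, so is $(\mathcal P_p)^m$ with the pseudometric*
$$
\Big\|\Big(\sum_{l=1}^m w_E(\mu_l,\nu_l)^p\Big)^{1/p}\Big\|_{L^q(\sigma)}.\tag{2}
$$

*Proof.* Regard a finite subset of $\ell_p^m$ as lying in $\ell_p^n$, where $n\ge m$. Send $x$ to the cloud with atoms $(lR+n^{1/p}x_l)v$, $1\le l\le n$. For large $R$ the coefficients increase with $l$. The quantile formula then gives $w_E=|P_Ev|\,\|x-y\|_p$, so the map is isometric.

For the second claim, by density we may assume that the finitely many measures involved lie in one $\mathcal C_n$. Set $\mu^R=\frac1m\sum_l(\mu_l+lRv)$. Then
$$
w_E(\mu^R,\nu^R)^p\le\frac1m\sum_lw_E(\mu_l,\nu_l)^p.
$$
If $P_Ev\ne0$, the separation principle gives equality for large $R$. The $L^q$ norm is lower semicontinuous under almost everywhere convergence, also for $q=\infty$. Hence $m^{1/p}D(\mu^R,\nu^R)$ tends to (2). ∎

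The next lemma uses the classical Fourier construction of distinct measures with many equal projections (see [3]).

**Lemma 2.** *Let $p<\infty$, and let $\sigma$ be concentrated on lines, with at least $L$ lines in its support. For any $m$ and any weights $h_{lj}\ge0$, the set $\{0,1\}^{L\times m}$ is attainable with*
$$
\rho(x,y)=\Big\|\Big(\big(\textstyle\sum_{j}h_{lj}|x_{lj}-y_{lj}|\big)^{1/p}\Big)_{l\le L}\Big\|_{\ell_q^L}.
$$

*Proof.* Take distinct lines $E_1,\dots,E_L$ in the support, with disjoint open neighbourhoods $U_l$ in the space of lines. Choose a real even function $\hat g_l\in C_c^\infty(\mathbb R^d\setminus\{0\})$ that is supported in the union of the lines of $U_l$ and does not vanish identically on $E_l$. Its inverse Fourier transform $g_l$ is a real Schwartz function of integral zero. Let $\mu_l,\nu_l\in\mathcal P_p$ be its positive and negative parts, divided by their common mass.

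The projections of $\mu_l$ and $\nu_l$ onto $E$ agree exactly when $\hat g_l$ vanishes on $E$. So $a_l(E)=w_E(\mu_l,\nu_l)$ vanishes on lines outside $U_l$ and is positive near $E_l$. After a dilation, $\|a_l\|_{L^q(\sigma)}=1$.

Apply Lemma 1 with coordinates indexed by $(l,j)$. In coordinate $(l,j)$ place $\mu_l$ or $\nu_l$, according to $x_{lj}$, dilated by $h_{lj}^{1/p}$. Since the $a_l$ are nonzero on disjoint sets of lines, (2) equals $\rho$. ∎

### 3.2 The admissible kernels

**Theorem 3.** *Let $(\sigma,p,q)$ be admissible and let $f$ be continuous.*

*(a) Suppose that $q=p$ or that $\sigma$ has infinite support. Then $f(D)$ is PD on $\mathcal P_p$ if and only if*
$$
f(t)=\int_{[0,\infty)}e^{-\gamma t^q}\,d\xi(\gamma)
$$
*for a finite positive measure $\xi$.*

*(b) Suppose that $q<p$ and that the support of $\sigma$ consists of $L$ lines. Then $f(D)$ is PD on $\mathcal P_p$ if and only if*
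$$
F(s_1,\dots,s_L)=f\Big(\big(s_1^{q/p}+\dots+s_L^{q/p}\big)^{1/q}\Big)
$$
*is the Laplace transform of a finite positive measure on $[0,\infty)^L$.*

*Proof.* Sufficiency follows the integration argument of [12, 14]. By Theorem 1, $|s-t|^p$ is CND on $\mathbb R$. By the quantile formula, $w_E^p$ is CND for every line $E$. As $q\le p$, so is $w_E^q$, and hence so is $D^q=\int w_E^q\,d\sigma$. This gives sufficiency in (a).

In (b), write $\sigma=\sum\sigma_l\delta_{E_l}$. Then $f(D)=F\big((\sigma_l^{p/q}w_{E_l}^p)_l\big)$ is a mixture of kernels $e^{-g}$ with $g$ CND, so it is PD.

Conversely, let $f(D)$ be PD. By (1), $|f|\le f(0)$. In case (a), put $F(s)=f(s^{1/q})$ on $[0,\infty)$. In both cases we claim that, for any $s^1,\dots,s^N$ in the domain of $F$, the matrix with diagonal entries $f(0)$ and off-diagonal entries $F(s^i+s^j)$ is positive semidefinite. Indeed, it is a Gram matrix of $f(\rho)$ for the following choices in Lemma 2.

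- In (b), and in (a) when $q=p$ (with $L=1$), take $m=N$ and $h_{lj}=s^j_l$. Use the indicators of the $N$ columns.
- In (a) with infinite support, take $L=N$, $m=1$ and $h_{l1}=(s^l)^{p/q}$. Use the $N$ coordinate vectors.

Now repeat each $s^i$ exactly $K$ times, and give each copy the coefficient $c_i/K$. We obtain
$$
\sum_{i,j}c_ic_jF(s^i+s^j)+\frac1K\sum_ic_i^2\big(f(0)-F(2s^i)\big)\ge0.
$$
Let $K\to\infty$ and apply Theorem 2. ∎

### 3.3 Slices of dimension at least two

We now show that any positive proportion of higher-dimensional slices destroys conditional negative definiteness. The example must work on almost all such slices at once, and the one-dimensional slices must not compensate for it.

**Lemma 3.** *Let $p<\infty$, and let $\tau$ be a finite positive measure on $\mathcal G$ with $\tau(\dim E\ge2)>0$. There are six clouds $\mu_i$ and reals $c_i$ with $\sum c_i=0$ such that*
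$$
\sum_{i,j}c_ic_j\int w_E(\mu_i,\mu_j)^p\,d\tau(E)>0.
$$

*Proof.* By Fubini's theorem, choose $v_1,v_2\in\mathbb R^d$ such that, for $\tau$-almost every $E$, the vectors $P_Ev_1,P_Ev_2$ are linearly independent if $\dim E\ge2$, and generate a dense subgroup of $E$ if $\dim E=1$. We consider only such $E$.

*Step 1: periodic patterns on an ellipse.* For $n\ge2$ put
$$
\Gamma(t)=v_1\cos t+v_2\sin t,\qquad h=\frac{2\pi}{4n},\qquad z_j=\Gamma(jh)\quad(j\in\mathbb Z_{4n}).
$$
For each of the six two-element sets $A\subset\mathbb Z_4$, let $\mu_A$ be uniform on the $2n$ points $z_j$ with $j\bmod4\in A$. Each $\mu_A$ has mean zero.

Set $c_A=2$ for $A=\{0,2\},\{1,3\}$, and $c_A=-1$ for the other four sets. Let $\Delta(A,B)$ be $0$ if $A=B$, $1$ if $c_A\ne c_B$, and $2$ otherwise. This is the metric of the graph $K_{2,4}$, and
$$
\sum_Ac_A=0,\qquad\sum_{A,B}c_Ac_B\Delta(A,B)=16+24-32=8.
$$
For $\dim E\ge2$, let $J(E)>0$ be the mean of $|P_E\Gamma'|^p$ over a period. We claim that
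$$
h^{-p}w_E(\mu_A,\mu_B)^p\longrightarrow\tfrac12\Delta(A,B)J(E)\qquad(n\to\infty).\tag{3}
$$

Put $\omega_j=|P_E\Gamma'(jh)|^p$. The sum of $\omega_j/(2n)$ over any residue class modulo 4 tends to $J(E)/2$. One can transport $\mu_A$ to $\mu_B$ by moving $\Delta(A,B)$ of its residue classes one step each. This proves the upper bound in (3). It also bounds the left side uniformly in $n$ and $E$.

For the lower bound, write $|i-j|$ for cyclic distance. Uniformly in $i,j$,
$$
h^{-p}|P_E(z_i-z_j)|^p\ge(1-o(1))\min(|i-j|,2)\max(\omega_i,\omega_j).\tag{4}
$$
To see this, use $\Gamma(t)-\Gamma(s)=2\sin\frac{t-s}2\,\Gamma'(\frac{t+s}2)$. Since $|P_E\Gamma'|$ is bounded away from zero, (4) holds when $|i-j|$ exceeds a constant depending on $E$. For the remaining pairs it follows from uniform continuity of $\Gamma'$.

Consider any permutation matching $\mu_A$ to $\mu_B$. By (4), a source $z_i$ with residue in $A\setminus B$ incurs a rescaled cost of at least $(1-o(1))\omega_i$. This proves (3) whenever $|A\setminus B|=\Delta(A,B)$.

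Up to exchanging $A$ and $B$, the only other case is $A=\{e-1,e\}$, $B=\{e,e+1\}$. Charge $\omega_i$ to each source of residue $e-1$, and $\omega_j$ to each target of residue $e+1$. A matched pair carrying one charge has $|i-j|\ge1$, and a pair carrying two has $|i-j|\ge2$. By (4), the rescaled cost is at least $1-o(1)$ times the total charge. This completes the proof of (3).

By dominated convergence, we can now fix $n$ so that
$$
\sum_{A,B}c_Ac_B\int_{\{\dim E\ge2\}}w_E(\mu_A,\mu_B)^p\,d\tau>0.\tag{5}
$$

*Step 2: removing the contribution of lines.* Let $\zeta$ be uniform on the grid $\{R(iv_1+jv_2):1\le i,j\le K\}$, and put $\tilde\mu_A=\mu_A*\zeta$. For every $E$,
$$
w_E(\tilde\mu_A,\tilde\mu_B)\le w_E(\mu_A,\mu_B).
$$
If $\dim E\ge2$, the projected grid lies in a lattice. The separation principle therefore gives equality once $R$ exceeds a threshold depending on $E$ but not on $K$. So we can fix $R$ such that (5) holds for the $\tilde\mu_A$, with a positive lower bound independent of $K$.

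Let $E$ be a line, identified with $\mathbb R$. Let $G$ be the difference of the distribution functions of the projections of $\mu_A$ and $\mu_B$. Their means agree, so $\int G=0$. The $W_1$ distance between the projections of $\tilde\mu_A$ and $\tilde\mu_B$ is $\|G*(P_E)_\#\zeta\|_1$.

This norm tends to zero as $K\to\infty$ for every $G\in L^1(\mathbb R)$ of integral zero. Indeed, if $G=g-g(\cdot-RP_Ev_i)$ with $g\in L^1$ and $i\in\{1,2\}$, telescoping bounds it by $2\|g\|_1/K$. A bounded function annihilating all such differences is invariant under a dense group of translations, hence constant almost everywhere. By Hahn–Banach, the differences span a dense subspace of the functions of integral zero. Convolution with a probability measure is an $L^1$ contraction, so the assertion follows.

On a line $W_p^p\le W_\infty^{p-1}W_1$, and the $W_\infty$ distances here are bounded independently of $K$. Thus $w_E(\tilde\mu_A,\tilde\mu_B)\to0$. By dominated convergence, the clouds $\tilde\mu_A$ satisfy the lemma for large $K$. ∎

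### 3.4 The non-admissible case

Write $\ell_\alpha(t)=\int_1^tu^{\alpha-1}du$. Thus $\ell_0=\log$, and $\ell_\alpha(t)=(t^\alpha-1)/\alpha$ for $\alpha>0$. Every failure of admissibility produces the same kind of configuration.

**Lemma 4.** *Suppose that $(\sigma,p,q)$ is not admissible. There are a finite set $I$, reals $(c_i)_{i\in I}$ with sum zero, a symmetric matrix $(b_{ij})$ with positive entries, and $\eta>0$ such that:*

*(i) $\sum c_ic_j\ell_\alpha(b_{ij})\ge\eta$ for all $\alpha\in[0,2]$;*

*(ii) for every $m\ge2$, some attainable pseudometric $\rho$ on $I\times\{1,\dots,m\}$ satisfies $\rho((i,a),(j,a'))=b_{ij}$ whenever $a\ne a'$.*

By the triangle inequality, such a $\rho$ is bounded by $2\max b_{ij}$.

*Proof.* We obtain (i) in one of two ways.

**(A)** We have $I=\{1,2\}$, $c=(1,-1)$ and $b_{12}<b_{11}=b_{22}$. The sum in (i) is then positive and continuous in $\alpha$.

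**(B)** We have $b_{ij}^p=\beta+\varepsilon\beta_{ij}+O(\varepsilon^2)$, where $\beta>0$ and $\sum c_ic_j\beta_{ij}>0$. The sum in (i) is then
$$
\varepsilon p^{-1}\beta^{\alpha/p-1}\sum c_ic_j\beta_{ij}+O(\varepsilon^2)
$$
uniformly in $\alpha\in[0,2]$, and we fix a small $\varepsilon>0$.

*Case 1: $p=\infty$.* Every finite metric space embeds isometrically in some $\ell_\infty^n$. By Lemma 1, the graph $K_{m,m}$ is attainable. This gives (A) with $b_{12}=1$ and $b_{11}=b_{22}=2$.

*Case 2: $2<p<\infty$.* Take $I=\{-1,0,1\}$ and $c=(1,-2,1)$. Send $(i,a)$ to $\varepsilon^{1/p}i\,e_0+e_a\in\ell_p^{m+1}$. Then $b_{ij}^p=2+\varepsilon|i-j|^p$ and $\sum c_ic_j|i-j|^p=2(2^p-4)>0$, which gives (B).

From now on $p\le2$. Put $r=q/p$, and write $\|\cdot\|_r$ for the norm or quasi-norm of $L^r(\sigma)$. Given measures $\mu_i,\nu_i$, send $(i,a)$ to the element of $(\mathcal P_p)^{m+1}$ with $\mu_i$ in coordinate $0$, $\nu_i$ in coordinate $a$, and $\delta_0$ elsewhere. By Lemma 1, (ii) holds with
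$$
b_{ij}^p=\big\|u_i(E)+u_j(E)+w_E(\mu_i,\mu_j)^p\big\|_r,\qquad u_i(E)=\int|P_Ex|^p\,d\nu_i(x).\tag{6}
$$

*Case 3: $q<\infty$ and $\sigma(\dim E\ge2)>0$.* Let every $\nu_i$ be uniform on the unit sphere. Then all $u_i$ equal one function $u$, bounded between positive constants. Take the clouds $\mu_i$ and coefficients $c_i$ of Lemma 3 for $\tau=u^{r-1}\sigma$. Using their dilates by $\varepsilon^{1/p}$ in (6), we get
$$
b_{ij}^p=2\|u\|_r+\varepsilon\|u\|_r^{1-r}\int w_E(\mu_i,\mu_j)^p\,d\tau+O(\varepsilon^2).
$$
This is (B).

*Case 4: $q>p$, and $\operatorname{supp}\sigma$ has two distinct elements $E_1,E_2$ that are maximal under inclusion.* Let $\mu_1=\mu_2=\delta_0$. Let $\nu_i$ be uniform on a sphere of $E_i$ centred at $0$, with radius chosen so that $\|u_i\|_r=1$.

On $\mathcal G$, the continuous function $u_i$ is largest exactly at the subspaces containing $E_i$. On the support it is therefore largest only at $E_i$. It follows that $\|u_1+u_2\|_r<2$: by strict convexity if $1<r<\infty$, and by compactness of the support if $r=\infty$. So (6) gives (A).

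It remains to check that nothing is missing. If $q<\infty$ and Case 3 does not apply, then $\sigma$ is concentrated on lines and $q>p$. By our convention $\sigma$ is not a point mass, so Case 4 applies.

If $q=\infty$ and Case 4 does not apply, the support has a unique maximal element $E_0$, which contains all the others. Then $D=w_{E_0}$, and $\dim E_0\ge2$ because $\sigma$ is not a point mass. Attainability depends only on $D$, so we may apply Case 3 to $(\delta_{E_0},p,p)$. ∎

The next lemma passes from powers and the logarithm to arbitrary profiles. For normed spaces, Koldobsky [11] derived a logarithmic condition from the existence of a nonconstant radial kernel. We need an argument that uses neither linear structure nor large scales.

**Lemma 5.** *Let $\Lambda$ be a finite signed measure on $(0,1]$ of total mass zero, with $|\Lambda|((0,t])\le Ct$ and $\int\ell_\alpha\,d\Lambda>0$ for all $\alpha\in[0,2]$. Let $\psi:[0,1]\to[0,\infty)$ be continuous, with $\psi(0)=0$ and $\psi(t)\le4\psi(t/2)$. If*
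$$
\int\psi(\lambda t)\,d\Lambda(t)\le0\qquad\text{for all }\lambda\in(0,1],
$$
*then $\psi\equiv0$.*

*Proof.* Put $H(u)=-\Lambda((0,u])$, so that $|H(u)|\le Cu$. For $\Phi\in C^1((0,1])$ with $u\Phi'(u)$ bounded, Fubini's theorem gives
$$
\int\Phi\,d\Lambda=\int_0^1\Phi'(u)H(u)\,du.\tag{7}
$$
Take $\Phi(t)=\int_\varepsilon^\lambda\psi(st)\,ds/s$. Its derivative is $(\psi(\lambda t)-\psi(\varepsilon t))/t$, and $\int\Phi\,d\Lambda\le0$ by hypothesis. Letting $\varepsilon\to0$ yields
$$
\int_0^1\psi(\lambda u)H(u)\,\frac{du}u\le0\qquad(0<\lambda\le1).\tag{8}
$$

Suppose that $\psi\not\equiv0$. The integral $\int_0^1\psi(t)t^{-\alpha}\,dt/t$ converges for $\alpha<0$. It diverges for $\alpha=2$, because $\psi(t)/t^2$ does not decrease when $t$ is halved. Let $a\in[0,2]$ be the supremum of the exponents for which it converges.

For $0<\theta<1/2$ and $S\ge1$, set
$$
V_S(t)=t^{-a}\min(t^{-\theta},St^\theta),\qquad Z_S(u)=\int_0^u\psi(t)V_S(t)\,\frac{dt}t.
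$$
By the choice of $a$, the number $Z_S(1)$ is finite and tends to infinity with $S$. For fixed $u>0$, the difference $Z_S(1)-Z_S(u)$ stays bounded, so $Z_S(u)/Z_S(1)\to1$. Also, for $0<t\le u\le1$,
$$
u^{a+\theta}V_S(t)\le V_S(t/u)\le u^{a-\theta}V_S(t).
$$

Multiply (8) by $V_S(\lambda)/\lambda$, integrate over $\lambda\in(0,1]$, and substitute $t=\lambda u$. With $H=H_+-H_-$, we obtain
$$
0\ge\int_0^1\big(H_+(u)u^{a+\theta}-H_-(u)u^{a-\theta}\big)\frac{Z_S(u)}{Z_S(1)}\,\frac{du}u.
$$
The integrable bound $Cu^{-1/2}$ justifies both Fubini's theorem and dominated convergence. Let $S\to\infty$ and then $\theta\to0$. By (7),
$$
0\ge\int_0^1H(u)u^{a-1}\,du=\int\ell_a\,d\Lambda,
$$
a contradiction. ∎

**Theorem 4.** *Suppose that $(\sigma,p,q)$ is not admissible. There is $n_0=n_0(\sigma,p,q)$ with the following property. Let $n\ge n_0$, let $\Omega\subset\mathbb R^d$ be any open ball, and let $f$ be continuous. If $f(D)$ is PD on $\mathcal C_n(\Omega)$, or merely if $-f(D)$ is CND there, then $f(D)$ is constant on $\mathcal C_n(\Omega)\times\mathcal C_n(\Omega)$.*

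*In particular, $f(D)$ is PD on $\mathcal P_p$ only if $f$ is constant.*

*Proof.* We first construct a test measure that does not depend on $f$ or $\Omega$. Take $I,c,b,\eta$ from Lemma 4. Choose $0<\delta<\frac13\min b_{ij}$ so that, for all $\alpha\in[0,2]$,
$$
\sum_{i,j}|c_ic_j|\sup_{|t-b_{ij}|\le3\delta}|\ell_\alpha(t)-\ell_\alpha(b_{ij})|\le\eta/2.
$$
Given $m\ge2$ and any sufficiently large $n$, choose $\mu_{ia}\in\mathcal C_n$ realizing the pseudometric of Lemma 4(ii) to within $\delta$. Let $s,s'$ be independent and uniform on $[0,\delta]$. Define a signed measure $\Lambda$ by
$$
\int g\,d\Lambda=\frac1{m^2}\sum_{i,a,j,a'}c_ic_j\;\mathbb E\,g\big(D(\mu_{ia}+sv,\mu_{ja'}+s'v)\big).\tag{9}
$$
It has total mass zero and is supported in $[0,T]$, where $T=2\max b_{ij}+3\delta$.

By (1) and the triangle inequality, for each fixed $\nu$ the set $\{s:D(\mu_{ia}+sv,\nu)\le t\}$ has diameter at most $2t$. So each random distance in (9) is at most $t$ with probability at most $2t/\delta$. In particular $|\Lambda|([0,t])\le Ct$.

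Take $g=\ell_\alpha$ in (9). The terms with $a\ne a'$ contribute at least $(1-1/m)\eta/2$. For the other terms, use $|\ell_\alpha(t)|\le|\log t|+t^2$ and the probability bound. Their contribution has absolute value at most $C'/m$, where $C'$ does not depend on $m$, $n$ or $\alpha$. Fix $m$ so large that
$$
\int\ell_\alpha\,d\Lambda\ge\eta/4\qquad(0\le\alpha\le2).
$$
This choice of $m$ determines $n_0$.

Now let $f$ be as in the statement, and put $\psi=f(0)-f$. By Theorem 1,
$$
\psi(D(\mu,\nu))=\|\phi(\mu)-\phi(\nu)\|^2\qquad(\mu,\nu\in\mathcal C_n(\Omega))
$$
for some map $\phi$ into a Hilbert space. By (1), $\mathcal C_n(\Omega)$ contains an isometric copy of an interval. Hence $0\le\psi(t)\le4\psi(t/2)$ for small $t$.

For small $\lambda>0$, dilation by $\lambda$ and a common translation place all the clouds of (9) in $\Omega$. Approximating the expectations by Riemann sums, the CND property gives $\int\psi(\lambda t)\,d\Lambda(t)\le0$.

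Pushing $\Lambda$ forward by $t\mapsto t/T$ multiplies $\int\ell_\alpha\,d\Lambda$ by $T^{-\alpha}$, because its mass is zero. Lemma 5 therefore applies to this rescaled measure and to $\psi(t_0\,\cdot)$, for small $t_0>0$. We conclude that $\psi=0$ on $[0,t_0]$.

Thus $\phi$, viewed as a function of the $n$ atoms, is locally constant on the connected set $\Omega^n$. It is constant, and so is $f(D)$. The last assertion follows by taking large balls and using (1). ∎

**Corollary 1.** *Fix $\gamma,\alpha>0$. The kernel $\exp(-\gamma D^\alpha)$ is PD on $\mathcal P_p$ if and only if $\sigma$ is concentrated on lines and*
$$
\alpha\le q\le p\le2.
$$
*In particular, the Gaussian kernel $\exp(-\gamma D^2)$ is PD if and only if $\sigma$ is concentrated on lines and $p=q=2$.*

*Proof.* For admissible parameters $D^q$ is CND, so Theorem 1 gives sufficiency.

Conversely, Theorem 4 forces admissibility. By dilation, positive definiteness for one $\gamma$ implies it for all $\gamma$, so $D^\alpha$ is CND. A square with sides $1$ and diagonals $2^{1/q}$ is attainable by Lemma 2: take $(L,m)=(1,2)$ if $q=p$, and $(L,m)=(2,1)$ otherwise. Alternating signs on its vertices give $2\cdot2^{\alpha/q}\le4$, that is, $\alpha\le q$. ∎

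## 4. Consequences for Kernel-Based Algorithms

### 4.1 Gram matrices of a given size

Kernel $k$-means, PCA and SVM use only an $N\times N$ Gram matrix. One may therefore ask for an exponent that is valid on all data sets of size $N$. Let $\alpha_N$ be the supremum of those $\alpha\in(0,2]$ for which $\big(e^{-D(\mu_i,\mu_j)^\alpha}\big)_{i,j}$ is positive semidefinite for all $\mu_1,\dots,\mu_N\in\mathcal P_p$.

**Theorem 5.** *Let $N\ge4$. If the parameters are admissible, then $\alpha_N=q$. Otherwise $1/N\le\alpha_N\le C/N$, where $C=C(\sigma,p,q)$.*

*Proof.* By dilation and Theorem 1, the condition on $\alpha$ says that $D^\alpha$ is CND on all $N$-point sets. The admissible case follows from the proof of Corollary 1, which used four points.

Deza and Maehara [8] proved that, for every $N$-point metric $\rho$ and $0<c\le0.72/N$, the metric $\rho^c$ is Euclidean. After identifying points at distance zero, this gives $\alpha_N\ge1/N$.

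For the upper bound we may assume $N\ge2|I|$. Apply Lemma 4 with $m=\lfloor N/|I|\rfloor$. For $0<\alpha\le2$,
$$
\sum_{i,a,j,a'}c_ic_j\,\rho((i,a),(j,a'))^\alpha\ge m(m-1)\alpha\eta-C_1m,
$$
with $C_1$ independent of $m$ and $\alpha$. The right side is positive when $\alpha>C_1/(\eta(m-1))$. Strict positivity persists for clouds approximating $\rho$, so $D^\alpha$ is not CND on them. ∎

In this sense a non-admissible sliced distance is, up to a constant, no better than an arbitrary metric.

### 4.2 Arbitrary feature maps

For admissible parameters, Theorem 1 gives a feature map with $\|\phi(\mu)-\phi(\nu)\|=D(\mu,\nu)^{q/2}$. When $\sigma$ is concentrated on lines and has infinite support, giving up radiality does not enlarge this range of parameters.

**Theorem 6.** *Suppose either that $p>2$, or that $q>p$ and $\sigma$ is concentrated on lines and has infinite support. For every map $\phi$ from $\mathcal C$ into a Hilbert space and all $0<t<R$,*
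$$
\inf_{D(\mu,\nu)\ge R}\|\phi(\mu)-\phi(\nu)\|\le2\sup_{D(\mu,\nu)\le t}\|\phi(\mu)-\phi(\nu)\|.
$$
*Hence $(\mathcal C,D)$ has no uniform or coarse embedding into a Hilbert space.*

*Proof.* We combine Lemmas 1 and 2 with versions of the metric cotype inequality of Mendel and Naor [13] and the metric Kwapień–Schütt inequality of Naor and Schechtman [15]. For completeness we give their common Fourier argument.

Let $H$ be a finite abelian group, let $g\in H$, and let $g_l\in H^L$ be its copy in coordinate $l$. Let $Z\in H^L$ have independent, identically distributed coordinates, with $0\le\mathbb E\chi(Z_1)\le1-1/L$ for every nontrivial character $\chi$ of $H$. For a Hilbert-valued $\varphi$ on $H^L$ and uniform $x\in H^L$, Parseval's identity gives
$$
\mathcal E(z):=\mathbb E_x\|\varphi(x+z)-\varphi(x)\|^2=2\sum_\chi\|\hat\varphi(\chi)\|^2\big(1-\operatorname{Re}\chi(z)\big).
$$
If a character $\chi$ of $H^L$ has $k$ nontrivial components, then
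$$
\frac1L\sum_l\big(1-\operatorname{Re}\chi(g_l)\big)\le\frac{2k}L,\qquad1-\mathbb E\chi(Z)\ge1-e^{-k/L}\ge\frac k{2L}.
$$
Therefore
$$
\frac1L\sum_l\mathcal E(g_l)\le4\,\mathbb E\,\mathcal E(Z).\tag{10}
$$

If $p>2$, take $H=\mathbb Z_{2M}$, $L=M^2$ and $g=M$. Let $Z_1$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The nontrivial character averages lie between $0$ and $\cos^2(\pi/2M)\le1-M^{-2}$. Embed $H^L$ in $\ell_p^{2L}$ by placing each factor at equally spaced points of the unit circle. This metric is attainable by Lemma 1. Adding $g_l$ moves a point by at least $1$, while adding $Z$ moves it by at most $\pi M^{2/p-1}$.

In the other case, take $H=\mathbb Z_2^L$ and $g=(1,\dots,1)$. Let $Z_1$ be $0$ with probability $\frac12$, and a uniformly chosen coordinate vector otherwise. The character indexed by $A\subseteq\{1,\dots,L\}$ has average $1-|A|/L$. Use the metric of Lemma 2 with unit weights. Adding $g_l$ moves a point by $L^{1/p}$, while adding $Z$ moves it by at most $L^{1/q}$.

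In both cases the ratio of the long moves to the short moves tends to infinity. After scaling and approximation by clouds, all long moves exceed $R$ and all short moves are below $t$. Composing with $\phi$ and applying (10) proves the inequality. Letting $t\to0$ excludes uniform embeddings, and letting $R\to\infty$ excludes coarse ones. ∎

## 5. Discussion

Theorems 3 and 4 determine the continuous radial positive definite kernels on $\mathcal P_p$ for every choice of $\sigma$, $p$ and $q$. The theorem of [12] is the corner $\alpha=q=p=2$ of the region $\alpha\le q\le p\le2$. Apart from the choice of a distribution on lines, its kernel is the only positive definite Gaussian in this family.

Three questions are not settled here. We have not determined the least $n_0$ in Theorem 4. For admissible parameters, we have not classified the profiles that are positive definite only on a given bounded domain. Finally, Theorem 6 does not address non-radial feature maps for higher-dimensional slices when $p\le2$.

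## References

[1] A. Andoni, A. Naor, O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* 51, 2018.

[2] F. Bachoc, F. Gamboa, J.-M. Loubes, N. Venet. A Gaussian process regression model for distribution inputs. arXiv:1701.09055.

[3] C. Bélisle, J.-C. Massé, T. Ransford. When is a probability measure determined by infinitely many projections? *Ann. Probab.* 25, 1997.

[4] C. Berg, J. P. R. Christensen, P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

[5] J. Bretagnolle, D. Dacunha-Castelle, J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B* 2, 1966.

[6] M. Carrière, M. Cuturi, S. Oudot. Sliced Wasserstein kernel for persistence diagrams. *ICML*, 2017.

[7] I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.

[8] M. Deza, H. Maehara. Metric transforms and Euclidean embeddings. *Trans. Amer. Math. Soc.* 317, 1990.

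[9] A. Feragen, F. Lauze, S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*, 2015.

[10] J. Kitagawa, A. Takatsu. Sliced optimal transport: is it a suitable replacement? arXiv:2311.15874.

[11] A. Koldobsky. Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433.

[12] S. Kolouri, Y. Zou, G. K. Rohde. Sliced Wasserstein kernels for probability distributions. *CVPR*, 2016. arXiv:1511.03198.

[13] M. Mendel, A. Naor. Metric cotype. *Ann. of Math.* 168, 2008.

[14] D. Meunier, M. Pontil, C. Ciliberto. Distribution regression with sliced Wasserstein kernels. *ICML*, 2022.

[15] A. Naor, G. Schechtman. Pythagorean powers of hypercubes. *Ann. Inst. Fourier* 66, 2016.

[16] F.-P. Paty, M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

[17] G. Peyré, M. Cuturi. Computational optimal transport. arXiv:1803.00567.

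[18] J. Rabin, G. Peyré, J. Delon, M. Bernot. Wasserstein barycenter and its application to texture mixing. *SSVM*, 2011.

[19] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.

[20] J. Uribe Castañeda, M. Petrache. Projected and reflected sliced Wasserstein kernels for persistence diagrams. arXiv:2611.06619.
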